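# Minimal sampling, oblique projections and an exponent of Carleson and Jones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least norm of polynomial interpolation at $n$ points of a quasidisk $K$, up to constants depending only on $K$. In the uniform norm, it is the norm of an explicit positive integral operator on the curve $\Gamma_n$ where the Green function of $K$ equals $1/n$. In the Hardy space of the interior of $\Gamma_n$, it is the norm of the Cauchy projection. The uniform lower bound holds on every continuum, up to a factor $\log n$. Consequently, the optimal Lebesgue constants have order $\log n$ on every chord-arc domain, while on the Koch snowflake they grow at least like a power of $n$. The supremum of their growth exponents over all quasidisks is the Carleson–Jones exponent of the coefficient problem for univalent functions.

Keywords: sampling, oblique projection, Lebesgue constant, quasidisk, Cauchy integral.
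AMS classification: Primary 30E10, 41A05, 94A20. Secondary 30C62, 46E22.

## 1 Introduction

S. Smale and D. X. Zhou [19] asked for the error of least squares reconstruction when the sampled function lies outside the reconstruction space $\mathcal W$. J. Antezana and G. Corach [2] answered by identifying the unregularized scheme with an oblique projection onto $\mathcal W$ (see also P. Berger, K. Gröchenig and G. Matz [6]). Their answer leaves open how small this projection can be made by a good choice of samples. The question is most rigid when there are only $\dim\mathcal W$ samples, because the weights of the scheme then have no effect. For polynomials, it is the classical problem of optimal Lagrange interpolation. We solve it, up to constants, on every quasidisk.

On an interval, the optimal uniform norm has order $\log n$, by the work of Faber and Bernstein (see [7] and [20] for finer results). Logarithmic upper bounds are also classical for sufficiently smooth closed curves (see [9], [12]). On a general compact set, Fekete points give the bound $n$. D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich [15] obtain $O(\sqrt n)$ for arbitrary $n$-dimensional spaces, but with $2n$ samples. C. Pouchol [18] proves lower bounds on nonpolar compact sets for Leja sequences. We know of no earlier power lower bound valid for all choices of points on a plane continuum.

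Let $K\subset\mathbb C$ be a continuum, and let $\psi$ map $\{|w|>1\}$ conformally onto its complement, fixing $\infty$. Put
$$\Gamma_n=\psi(\{|w|=e^{1/n}\}),\qquad d(z)=\operatorname{dist}(z,K).$$
Let $\mathcal H_n$ be the closure of the polynomials in $L^2(\Gamma_n)$, taken with arc length. It is a reproducing kernel Hilbert space on the interior $D_n$ of $\Gamma_n$. For a set $\overline x$ of $n$ points of $K$, let $Q_{\overline x}$ denote interpolation at $\overline x$ by polynomials of degree less than $n$. Define
$$\Lambda_n=\inf_{\overline x}\|Q_{\overline x}\|_{C(K)\to C(K)},\qquad \kappa_n=\inf_{\overline x}\|Q_{\overline x}\|_{\mathcal H_n\to\mathcal H_n}.$$
Let $\mathcal C_n$ be the Cauchy projection of $L^2(\Gamma_n)$ onto $\mathcal H_n$, and let $T_n$ act on $L^2(\Gamma_n)$ by
$$T_nh(z)=\int_{\Gamma_n}\frac{h(\zeta)\,|d\zeta|}{\rho(z,\zeta)},\qquad \rho(z,\zeta)=|z-\zeta|+d(z)+d(\zeta).$$
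We prove that $\Lambda_n\ge c\|T_n\|/\log n$ on every continuum (Theorem 3.1), and that on every quasidisk
$$\Lambda_n\asymp\|T_n\|\qquad\text{and}\qquad\kappa_n\asymp\|\mathcal C_n\|$$
(Theorem 4.1). For quasidisks this has three consequences.

- The sequence $\kappa_n$ is bounded if and only if $\partial K$ is chord-arc. In that case $\Lambda_n\asymp\log n$.
- If $\partial K$ has Hausdorff dimension greater than one, both sequences grow at least like a power of $n$. Moreover, every sequence of sample sets fails for some Hölder continuous function holomorphic inside $K$.
- The supremum over $K$ of $\limsup\log\Lambda_n/\log n$ is the exponent $\beta$ of L. Carleson and P. Jones [8]. It is known that $0.23<\beta\le0.46$, and they conjectured that $\beta=1/4$.

## 2 Preliminaries

A *continuum* is here a compact connected set with more than one point and with connected complement. The norms above are invariant under similarities, so we assume $\psi(w)=w+O(1)$, that is, $K$ has capacity one. We take $n\ge2$ and write $|\Gamma|$ for length.

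The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of $n$ and $\overline x$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Unless otherwise indicated, $C$ is absolute in statements on continua and depends on $K$ in statements on quasidisks.

### Minimal data and oblique projections

Let $\mathcal W\subset\mathcal H_n$ consist of the polynomials of degree less than $n$. Let $G$ be the synthesis operator of the reproducing kernels at a finite set $\overline x\subset K$. Then $G$ provides rich data in the sense of [2, Definition 3.1] exactly when $\overline x$ has at least $n$ points.

With $n$ points the least squares fit interpolates, so the projection $P_{GG^*,\mathcal W}$ of [2, Proposition 3.4] is $Q=Q_{\overline x}$. A nontrivial projection in a Hilbert space satisfies $\|I-Q\|=\|Q\|$. Hence $\|Q\|$ is the best constant $C$ in the estimate $\|f-Qf\|\le C\operatorname{dist}(f,\mathcal W)$.

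Put $\Pi(z)=\prod_{x\in\overline x}(z-x)$. If $\zeta\notin K$ and $p$ is a polynomial of degree at most $n$ with $p(\zeta)=1$, then
$$Q\Big(\frac{p}{\zeta-\cdot}\Big)(z)=\frac{p(z)-\Pi(z)/\Pi(\zeta)}{\zeta-z}.\tag{1}$$
Indeed, the right side belongs to $\mathcal W$ and has the required values on $\overline x$. Recall that $\mathcal C_nh(z)=\frac1{2\pi i}\int_{\Gamma_n}\frac{h(\zeta)}{\zeta-z}\,d\zeta$ for $z\in D_n$. Taking $p=1$ in (1) and integrating gives Hermite's formula
$$(I-Q)\,\mathcal C_nh=\Pi\,\mathcal C_n(h/\Pi).\tag{2}$$

### Level curves

For the distortion theorems of Koebe and Löwner and for Beurling's estimate of harmonic measure, see [13] and [17]. Koebe's theorem, applied to $\psi$ and to its inverse, gives
$$\tfrac14\,d(\psi(w))\le(|w|-1)\,|\psi'(w)|\le4\,d(\psi(w)).\tag{3}$$
We also have $\operatorname{diam}\Gamma_n\asymp1$, and $n^{-2}\lesssim d\lesssim1$ on $\Gamma_n$. In particular, $|\Gamma_n|\lesssim n$.

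Schur's test states that $\|T_n\|\le\max(T_nf/f)$ for every positive continuous $f$. We denote by $A_n=\sup_{z,R}|\Gamma_n\cap B(z,R)|/R$ the Ahlfors constant of $\Gamma_n$.

**Proposition 2.1.** *For every continuum,*
$$|\Gamma_n|\lesssim\|T_n\|\lesssim A_n\log n\qquad\text{and}\qquad|\Gamma_n|\lesssim A_n\le4\pi\|\mathcal C_n\|.$$

*Proof.* The two inequalities involving $|\Gamma_n|$ follow from $\rho\lesssim1$ and $\operatorname{diam}\Gamma_n\lesssim 1$. For the upper bound on $\|T_n\|$, use Schur's test with $f=1$ and split the integral into $O(\log n)$ dyadic annuli. Finally,
$$\mathcal C_n\big((\cdot-z_0)h\big)-(\cdot-z_0)\,\mathcal C_nh=\frac1{2\pi i}\int_{\Gamma_n} h\,d\zeta.$$
Compress both sides to $L^2(\Gamma_n\cap B(z_0,R))$. The left side has norm at most $2R\|\mathcal C_n\|$, and the right side has norm $|\Gamma_n\cap B(z_0,R)|/2\pi$. ■

### Quasidisks

A continuum $K$ is a *quasidisk* if $\psi$ extends to a quasiconformal homeomorphism of the plane. The extension is quasisymmetric [3, Chapter 3]: there is $\alpha\in(0,1)$ such that
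$$\lambda^\alpha\lesssim\frac{|\psi(w_2)-\psi(w)|}{|\psi(w_1)-\psi(w)|}\lesssim\lambda^{1/\alpha}\qquad\text{whenever }\ \lambda=\frac{|w_2-w|}{|w_1-w|}\ge1.\tag{4}$$
For $t\in\mathbb T_n=\mathbb R/n\mathbb Z$ define
$$a(t)=\psi(e^{2\pi it/n}),\qquad b(t)=\psi(e^{(1+2\pi it)/n}),\qquad r(t)=|b(t)-a(t)|.$$
We write $|s-t|$ for the distance in $\mathbb T_n$, and put $\langle s-t\rangle=1+|s-t|$ and $\Delta(s,t)=\rho(b(s),b(t))$.

**Proposition 2.2.** *If $K$ is a quasidisk, then:*

1. $r(t)\asymp d(b(t))\asymp|b'(t)|\asymp\operatorname{diam}a([t,t+1])$, *and* $|b''|\lesssim|b'|$.
2. $\Delta(s,t)\asymp|a(s)-b(t)|\asymp|a(s)-a(t)|+r(t)$.
3. $\langle s-t\rangle^{\alpha}\lesssim\Delta(s,t)/r(t)\lesssim\langle s-t\rangle^{1/\alpha}$. *In particular,* $r\lesssim n^{-\alpha}$.
4. *If $|s-t|\ge1/2$, then* $|a(s)-a(t)|\asymp|b(s)-b(t)|\asymp\Delta(s,t)$.
5. *If $|s-t|\le2$, then $r(s)\asymp r(t)$ and* $|b(s)-b(t)|\asymp|s-t|\,r(t)$.

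*Proof.* The preimages of $a(s)$ and $b(t)$ are at distance $\asymp\langle s-t\rangle/n$. Those of $a(s),a(t)$, and those of $b(s),b(t)$, are at distance $\asymp|s-t|/n$. Apply (4) to triples of these points. The assertions on $b'$ and $b''$, and the last one in item 5, also use (3) and Koebe's distortion theorem. The latter applies because $b$ is univalent in each complex disc of radius $1/2\pi$ with real center. ■

## 3 Sampling on arbitrary continua

**Theorem 3.1.** *There is an absolute constant $c>0$ such that $\Lambda_n\ge c\,\|T_n\|/\log n$ for every continuum and every $n\ge2$.*

The proof applies (1) to polynomials concentrated near $\zeta$. Such polynomials go back to Dzyadyk (see [11]). We include a short construction. Let $E$ be the closed region bounded by $\psi(\{|w|=e^{2/n}\})$.

**Lemma 3.2.** *Let $m$ be a positive integer. There are polynomials $p_\zeta$ of degree at most $n$, depending continuously on $\zeta\in\Gamma_n$, such that $p_\zeta(\zeta)=1$ and*
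$$|p_\zeta(z)|\le C_m\Big(\frac{d(\zeta)}{\rho(z,\zeta)}\Big)^m,\qquad z\in E.$$

*Proof.* Constants here may depend on $m$. If $n<2m$, take $p_\zeta=1$. Otherwise write $\zeta=\psi(e^{1/n}w_0)$ with $|w_0|=1$, let $l=\lfloor n/2m\rfloor+1$, and set
$$h(w)=\Big(\frac1l\sum_{j<l}(w/w_0)^j\Big)^2,\qquad q(z)=\frac1{2\pi i}\int_{|w|=R}\frac{h(w)\psi'(w)}{\psi(w)-z}\,dw,$$
with $R$ large. Then $q$ is the polynomial part of $h\circ\psi^{-1}$, so $\deg q\le n/m$. Put
$$b_0=8me^5,\qquad A=4m\log(3b_0),\qquad \zeta^*=\psi(e^{A/n}w_0).$$

Let $z\in E\cup\{\zeta^*\}$, and move the contour to $|w|=e^{3/n}$. For such $w$, the image of $B(w,1/n)$ omits $z$. Koebe's theorem therefore gives $|\psi'(w)|\le4n|\psi(w)-z|$. By Parseval's identity, the mean of $|h|$ on this circle is at most $e^3/l$. So the new integral has modulus at most $b_0$.

Thus $|q|\le b_0$ on $E$. For $z=\zeta^*$ there is also a residue, which by the inequality of arithmetic and geometric means satisfies
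$$h(e^{A/n}w_0)\ge e^{A(l-1)/n}\ge e^{A/4m}=3b_0.$$
Hence $|q(\zeta^*)|\ge2b_0$. Define
$$p_\zeta(z)=\Big(\frac{q(z)-q(\zeta^*)}{q(\zeta)-q(\zeta^*)}\cdot\frac{\zeta-\zeta^*}{z-\zeta^*}\Big)^m.$$
On $E$, the first fraction has modulus at most $3$. Koebe's theorems and (3) give $|\zeta-\zeta^*|\lesssim d(\zeta)\lesssim\operatorname{dist}(\zeta^*,E)$. It follows that $\rho(z,\zeta)\lesssim|z-\zeta^*|$ on $E$, which proves the estimate. ■

*Proof of Theorem 3.1.* Fix $\overline x$, take $p_\zeta$ from the lemma, and put
$$B=\sup_{z\in K\cup\Gamma_n}\int_{\Gamma_n}\frac{|p_\zeta(z)|}{\rho(z,\zeta)}\,|d\zeta|.$$
By Schur's test with $1/|\Pi|$, there is $z_0\in\Gamma_n$ such that
$$\|T_n\|\le\int_{\Gamma_n}\frac{|\Pi(z_0)/\Pi(\zeta)|}{\rho(z_0,\zeta)}\,|d\zeta|\le B+\int_{\Gamma_n}\Big|\frac{p_\zeta(z_0)-\Pi(z_0)/\Pi(\zeta)}{\zeta-z_0}\Big|\,|d\zeta|.$$
By (1), the last integral equals $Qf(z_0)$, where
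$$f(z)=\int_{\Gamma_n}h(\zeta)\frac{p_\zeta(z)}{\zeta-z}\,|d\zeta|\tag{5}$$
for a suitable unimodular $h$. On $K$ we have $\rho(z,\zeta)\le2|z-\zeta|$. The maximum principle for $w^{-n}Qf(\psi(w))$ gives $|Qf(z_0)|\le e\|Qf\|_{C(K)}$. Therefore
$$\|f\|_{C(K)}\le2B,\qquad\|T_n\|\le B+e\|Qf\|_{C(K)}\le7B\,\|Q\|_{C(K)\to C(K)}.\tag{6}$$

It remains to show that $B\lesssim\log n$ when $m=1$. For $\zeta=\psi(w)\in\Gamma_n$, consider the points $\xi=\psi(xw)$ with $1\le x\le e^{1/n}$. They satisfy $|\psi'(xw)|\asymp|\psi'(w)|$ and $|z-\xi|+n^{-2}\lesssim\rho(z,\zeta)$. By (3), the area element which they sweep out is comparable to $d(\zeta)|d\zeta|$. Hence
$$B\lesssim\sup_z\int_{\Gamma_n}\frac{d(\zeta)\,|d\zeta|}{\rho(z,\zeta)^2}\lesssim\sup_z\iint_E\frac{dA(\xi)}{(|z-\xi|+n^{-2})^2}\lesssim\log n.\qquad■$$

## 4 Sampling on quasidisks

**Theorem 4.1.** *For every quasidisk $K$ and all $n\ge2$,*
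$$\Lambda_n\asymp\|T_n\|,\qquad\kappa_n\asymp\|\mathcal C_n\|,\qquad\kappa_n\lesssim\Lambda_n,$$
*with constants depending only on $K$.*

The preceding proof suggests that $1/|\Pi|$ should resemble the positive eigenfunction of $T_n$. We therefore need polynomials of prescribed modulus whose zeros are separated and lie on $\partial K$. We obtain them from a fixed point, by making the zeros denser wherever the modulus is too large.

**Proposition 4.2.** *Let $K$ be a quasidisk, and let $\phi:\mathbb T_n\to\mathbb R$ be continuous with*
$$|\phi(s)-\phi(t)|\le L\log(2+|s-t|).$$
*There are $c\in\mathbb R$ and $0=t_0<\dots<t_n=n$, with gaps in $[2/3,2]$, having the following property. If $x_j=a(t_j)$ and $\Pi(z)=\prod_{j<n}(z-x_j)$, then*
$$|\Pi(b(t))|\asymp e^{c+\phi(t)},\qquad|\Pi'(x_j)|\asymp\frac{e^{c+\phi(t_j)}}{r(t_j)},\qquad\frac{|\Pi(a(t))|}{|a(t)-x_j|}\lesssim\frac{e^{c+\phi(t)}}{\Delta(t,t_j)}.\tag{7}$$
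*The constants depend only on $K$ and $L$.*

**Remark 4.3.** The closest earlier result known to us is due to V. Andrievskii and F. Nazarov [1]: a quasidisk of capacity one carries uniformly bounded monic polynomials of all degrees. The case $\phi=0$ recovers this, because $\log|\Pi(b(t))|$ has mean $1$. Topological arguments for choosing points on an interval appear in [7]. The use of a weighted Cauchy integral to study interpolation goes back to B. S. Pavlov [16]. ▲

*Proof of Proposition 4.2.* **Step 1: choice of the points.** The vectors $(t_j)$ with the stated endpoints and gaps form a nonempty compact convex set. For such a vector, put $r_j=r(t_j)$ and
$$\Pi^*(z)=\prod_{j<n}\max(|z-x_j|,r_j),\qquad U(z)=\int_{\mathbb T_n}\log|z-a(t)|\,dt,\qquad u=\log\Pi^*-U.$$
The function $U$ is $n$ times the Green function. So $U=0$ on $K$ and $U=1$ on $\Gamma_n$.

Let $\mu$ be the image of $dt$ under $a$, and let $\nu_j$ be the uniform probability measure on the circle $|z-x_j|=r_j$. Then $u(z)=\int\log|z-\xi|\,d\lambda(\xi)$, where $\lambda=\sum\nu_j-\mu$ has total mass zero.

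There is a unique $c$ for which
$$\vartheta(t)=1+\tfrac12\tanh\big(u(a(t))-\phi(t)-c\big)$$
has integral $n$. Define $t_j'$ by $\int_0^{t'_j}\vartheta=j$. Since $1/2\le\vartheta\le3/2$, the continuous map $(t_j)\mapsto(t_j')$ preserves our convex set. We choose a fixed point, which exists by Brouwer's theorem. It satisfies
$$\int_{t_j}^{t_{j+1}}\vartheta(t)\,dt=1\qquad(0\le j<n).\tag{8}$$

Let $N_t$ be the closed disc with center $a(t)$ and radius $r(t)$. We shall bound
$$V=\max\{|u(z)-\phi(t)-c|:\ t\in\mathbb T_n,\ z\in N_t\}.$$
Suppose that $V=\epsilon\,(u(z_*)-\phi(t_*)-c)$, with $z_*\in N_{t_*}$ and $\epsilon=\pm1$. Put
$$v=\epsilon\,(u-u(z_*)),\qquad r_*=r(t_*),\qquad B_R=B(z_*,Rr_*).$$
By Proposition 2.2 there is $M_0$ such that, for $|t-t_*|\ge M_0$ and $z\in N_t\cup a([t,t+2])$,
$$\Big|\log\frac{|z-z_*|}{|a(t)-a(t_*)|}\Big|\lesssim|t-t_*|^{-\alpha},\qquad|z-z_*|\gtrsim|t-t_*|^\alpha r_*.\tag{9}$$

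**Step 2: a global upper bound.** We claim that
$$v(z)\le C\log(2+|z-z_*|/r_*),\qquad z\in\mathbb C.\tag{10}$$
For $z\in N_t$, maximality gives $v(z)\le|\phi(t)-\phi(t_*)|$. By (9), this proves (10) on the compact connected set $\mathcal N=\bigcup_t N_t$.

The function $v$ is continuous on the sphere and harmonic off $\mathcal N$, including at infinity. Since $z_*\in\mathcal N$, Beurling's estimate bounds the harmonic measure at $z$ of $\{\xi\in\mathcal N:|\xi-z_*|>\varrho\}$ by $C(|z-z_*|/\varrho)^{1/2}$. Integrating the bound on $\mathcal N$ against harmonic measure proves (10) everywhere.

**Step 3: a local two-sided bound.** For each $R\ge1$ we claim that
$$|v|\le C_R\quad\text{on }\overline{B_R},\tag{11}$$
where $C_R$ depends only on $R$, $K$ and $L$. By (9), $N_t$ can meet $B_{2R}$ only if $t$ lies in an interval $I=\{|t-t_*|\le CR^{1/\alpha}\}$. Consider
$$v_0(z)=\sum_{t_j\in I}\log\frac{\max(|z-x_j|,r_j)}{r_*}-\int_I\log\frac{|z-a(t)|}{r_*}\,dt.$$
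On $I$, the ratios $r(t)/r_*$, $r_*/r(t)$ and $|a(t)-z_*|/r_*$ are bounded in terms of $R$. By (4), the set $\{t\in I:|a(t)-z|<\delta r_*\}$ has measure at most $C_R\delta^\alpha$ for $\delta<1$. Thus $|v_0|\le C_R$ on $B_{2R}$.

The function $v-\epsilon v_0$ is harmonic in $B_{2R}$. It is bounded above by (10), and it is bounded below at the center because $v(z_*)=0$. Harnack's inequality gives (11).

**Step 4: the bound for $V$.** Let $M$ be large, and suppose first that $n\ge2M$. Define $R$ by $Rr_*=c_1|a(t_*+M)-a(t_*)|$. By (4) and (9), we can choose $c_1,\eta>0$, independent of large $M$, such that:

- $M^\alpha\lesssim R\lesssim M^{1/\alpha}$;
- $N_t\cup a([t,t+2])$ misses $B_R$ when $|t-t_*|\ge M$;
- $a(t)\in B_{R/2}$ when $|t-t_*|\le\eta M$.

Let
$$\chi(\xi)=\log\max(|\xi-z_*|,Rr_*)-\log\max(|\xi-z_*|,r_*).$$
Then $0\le\chi\le\log R$, and $\chi$ vanishes off $B_R$. By Jensen's formula, $\epsilon\int\chi\,d\lambda$ is the mean of $v$ on $\partial B_R$ minus its mean on $\partial B_1$. By (10), and by (11) on $\overline{B_1}$, this is at most $C\log M$. On the other hand,
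$$\int\chi\,d\lambda=\int\chi(a(t))(\vartheta(t)-1)\,dt+\sum_j\Big(\int\chi\,d\nu_j-\int_{t_j}^{t_{j+1}}\chi(a(t))\vartheta(t)\,dt\Big).$$

By (8), each term of the sum is a difference of two averages of $\chi$. It vanishes when $|t_j-t_*|\ge M$. It is $O(|t_j-t_*|^{-\alpha})$ when $|t_j-t_*|\ge M_0$, by (9). The boundedly many remaining terms are $O(\log M)$. Consequently,
$$\int\chi(a(t))\,\epsilon\,(\vartheta(t)-1)\,dt\le CM^{1-\alpha},\tag{12}$$
with $C$ independent of $M$. Fix $M$ so large that the right side is less than $\frac23\eta M\log2$.

For $a(t)\in B_R$, estimate (11) gives
$$\epsilon\big(u(a(t))-\phi(t)-c\big)\ge V-C_R-L\log(2+M).$$
If the right side were at least $1$, then $\epsilon(\vartheta-1)\ge1/3$ wherever $\chi(a(t))\ne0$. The left side of (12) would then be at least $\frac23\eta M\log2$, a contradiction. Hence $V\lesssim1$.

If $n<2M$, the same conclusion is immediate. In that case $u$ is bounded on $\mathcal N$, the oscillation of $\phi$ is bounded, and $c$ lies in the range of $u\circ a-\phi$.

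**Step 5: conclusion.** We have shown that $\Pi^*(a(t))\asymp\Pi^*(b(t))\asymp e^{c+\phi(t)}$. By Proposition 2.2, $|b(t)-x_i|\gtrsim r_i$ for all $i$, and $|b(t)-x_i|\ge r_i$ for all but boundedly many $i$. The same holds for $|x_j-x_i|$ with $i\ne j$. This proves the first two estimates in (7). The third follows from
$$\frac{|\Pi(z)|}{|z-x_j|}\le\frac{\Pi^*(z)}{\max(|z-x_j|,r_j)}.\qquad■$$

*Proof of Theorem 4.1.* We use Lemma 3.2 with $m\ge2/\alpha$.

*The lower bound for $\Lambda_n$.* Given $z\in K\cup\Gamma_n$, choose $s$ as follows. If $z\in\Gamma_n$, let $z=b(s)$. Otherwise let $a(s)$ be a point of $\partial K$ nearest to $z$. In both cases $\rho(z,b(t))\gtrsim\Delta(s,t)$. Therefore
$$B\lesssim\sup_s\int\langle s-t\rangle^{-\alpha(m+1)}\,dt\lesssim1,$$
and (6) gives $\|T_n\|\lesssim\Lambda_n$.

*The upper bound for $\Lambda_n$.* The kernel of $T_n$ is continuous, symmetric and positive. So there is a positive continuous $g$ with $T_ng=\|T_n\|g$. For every $\zeta\in\Gamma_n$,
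$$\rho(b(t),\zeta)\le\rho(b(s),\zeta)+2|b(s)-b(t)|\lesssim\langle s-t\rangle^{1/\alpha}\rho(b(s),\zeta).\tag{13}$$
Hence $g(b(s))\lesssim\langle s-t\rangle^{1/\alpha}g(b(t))$. Proposition 4.2 thus applies to $\phi=-\log g\circ b$, with $L$ depending only on $K$. The Lebesgue function of the resulting points satisfies
$$\sum_j\frac{|\Pi(a(s))|}{|a(s)-x_j|\,|\Pi'(x_j)|}\lesssim\frac1{g(b(s))}\sum_j\frac{g(b(t_j))\,r(t_j)}{\Delta(s,t_j)}\asymp\frac{T_ng(b(s))}{g(b(s))}=\|T_n\|.$$
Here the sum is compared with the integral by (13) and Proposition 2.2. By the maximum principle, $\Lambda_n\lesssim\|T_n\|$.

*The upper bound for $\kappa_n$.* Apply Proposition 4.2 with $\phi=0$. Then $|\Pi|$ is comparable to a constant on $\Gamma_n$. Formula (2), applied to $h\in\mathcal H_n$, gives $\|I-Q\|\lesssim\|\mathcal C_n\|$.

*The lower bound for $\kappa_n$.* For $h\in L^2(\Gamma_n)$ and $z\in D_n$, let
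$$Sh(z)=\frac1{2\pi i}\int_{\Gamma_n}\frac{p_\zeta(z)h(\zeta)}{\zeta-z}\,d\zeta.$$
Since $Sh-\mathcal C_nh\in\mathcal W$, we have $Sh\in\mathcal H_n$. By (2), $(I-Q)S=\Pi\,\mathcal C_n\Pi^{-1}$ for every $\overline x$.

We check that $\|S\|\lesssim1$. The boundary value of $Sh$ is $h/2$ plus a principal value integral. Under the unitary map $h\mapsto|b'|^{1/2}\,h\circ b$, this integral has kernel $1/2\pi i$ times
$$p_{b(t)}(b(s))\,\frac{b'(t)}{b(t)-b(s)}\,\Big|\frac{b'(s)}{b'(t)}\Big|^{1/2}.$$
For $|s-t|\ge1/2$, this expression is $O(\langle s-t\rangle^{-2})$. For $|s-t|<1/2$, it is $(t-s)^{-1}+O(1)$. The latter follows from Proposition 2.2 and Cauchy's estimate, because $p_{b(t)}$ is bounded on $E$ and $E$ contains a disc of radius $\asymp r(t)$ about $b(t)$. The truncated Hilbert transform is bounded on $L^2(\mathbb T_n)$ uniformly in $n$, so $\|S\|\lesssim1$. Thus $\|\Pi\,\mathcal C_n\Pi^{-1}\|\lesssim\|Q\|$.

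To remove the weight, let $H=2\mathcal C_n-I$. This operator is antisymmetric for the bilinear form $\int fh\,d\zeta$, so $\|\Pi^{-1}H\Pi\|=\|\Pi H\Pi^{-1}\|$. Apply the three lines theorem to $\sigma\mapsto|\Pi|^\sigma H|\Pi|^{-\sigma}$ on $|\operatorname{Re}\sigma|\le1$. It gives $\|H\|\le\|\Pi H\Pi^{-1}\|$, and hence $\|\mathcal C_n\|\lesssim\|Q\|$.

Finally, split the kernel of $\mathcal C_n$ in the same way, with $p_\zeta$ replaced by $1$. The part with $|s-t|\ge1/2$ is dominated by a multiple of the kernel of $T_n$. So $\|\mathcal C_n\|\lesssim1+\|T_n\|\lesssim\|T_n\|$, which gives $\kappa_n\lesssim\Lambda_n$. ■

### 4.1 Regular and fractal boundaries

A rectifiable Jordan curve is *chord-arc* if any two of its points are joined by a subarc whose length is at most a fixed multiple of their distance. We use the theorem of G. David [10]: the $L^2$ norm of the Cauchy integral on a rectifiable Jordan curve is bounded in terms of its Ahlfors constant.

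**Corollary 4.4.** *For a quasidisk $K$, the sequence $\kappa_n$ is bounded if and only if $\partial K$ is chord-arc. In that case $\Lambda_n\asymp\log n$.*

*Proof.* By Theorem 4.1, Proposition 2.1 and David's theorem, $\kappa_n$ is bounded if and only if $A_n$ is bounded.

If $A_n$ is bounded, every subarc of $\Gamma_n$ has length at most a fixed multiple of its diameter. By lower semicontinuity of length, this passes to $\partial K$. Together with (4), it shows that $\partial K$ is chord-arc.

Conversely, let $\partial K$ be chord-arc, and let $[s,t]$ be a parameter interval of length between $1$ and $n/2$. Proposition 2.2 and (4) give
$$|b([s,t])|\lesssim|a([s,t])|\lesssim|a(s)-a(t)|\asymp|b(s)-b(t)|.$$
Shorter intervals are covered by item 5 of that proposition. So the curves $\Gamma_n$ are uniformly chord-arc, $A_n$ is bounded, and $\|T_n\|\lesssim\log n$.

For the reverse inequality, recall that $\Gamma_n$ is connected, has diameter $\asymp1$, and satisfies $d\lesssim n^{-\alpha}$. Hence $T_n1\gtrsim\int_0^1(x+n^{-\alpha})^{-1}dx\gtrsim\log n$ at every point. ■

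**Corollary 4.5.** *Let $K$ be a quasidisk whose boundary has Hausdorff dimension greater than one, for instance the Koch snowflake. There is $\theta>0$ such that $\Lambda_n\gtrsim\kappa_n\gtrsim n^\theta$. Moreover, for any sequence of $n$-point sets $\overline x_n\subset K$, there is a function $f$, Hölder continuous on $K$ and holomorphic inside, with $\sup_n\|Q_{\overline x_n}f\|_{C(K)}=\infty$.*

*Proof.* Fix $1<D<\dim\partial K$. The arcs $a([j,j+1])$ cover $\partial K$ and have diameters $\asymp r(j)\lesssim n^{-\alpha}$. Therefore
$$1\lesssim\sum_jr(j)^D\lesssim n^{-\alpha(D-1)}|\Gamma_n|.$$
The first assertion follows, with $\theta=\alpha(D-1)$.

The function $f_n$ given by (5) satisfies $\|f_n\|_{C(K)}\lesssim1$, and by (6) its interpolant has norm $\gtrsim n^\theta$ for large $n$. It is holomorphic and $O(n^3)$ in a neighborhood of $K$ of width $\asymp n^{-2}$. So its Lipschitz constant on $K$ is $O(n^5)$, and its Hölder norm of order $\theta/6$ is $O(n^{5\theta/6})$. The uniform boundedness principle completes the proof. ■

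### 4.2 The extremal exponent

Let $\mathcal L(n)$ be the supremum of $|\Gamma_n|$ over all continua of capacity one, and put
$$\beta=\limsup_{n\to\infty}\frac{\log\mathcal L(n)}{\log n}.$$
Carleson and Jones [8] showed that $\beta-1$ is the extremal growth exponent for the coefficients of univalent functions $w+b_0+b_1/w+\cdots$ in $|w|>1$.

**Theorem 4.6.** *With suprema taken over all quasidisks,*
$$\sup_K\ \limsup_{n\to\infty}\frac{\log\Lambda_n}{\log n}=\sup_K\ \limsup_{n\to\infty}\frac{\log\kappa_n}{\log n}=\beta.$$

The proof needs the fact that quasidisks nearly attain $\beta$. This is an instance of the fractal approximation principle of [8] (see also [5]). We prove the form required here by the known method of composing root transforms.

**Lemma 4.7.** *For every $\varepsilon>0$ there is a quasidisk with $\limsup\log|\Gamma_n|/\log n>\beta-\varepsilon$.*

*Proof.* Implied constants are absolute in this proof. Fix a large integer $\nu$. Choose a continuum of capacity one containing $0$, with exterior map $\psi_0$, whose curve $\Gamma_\nu$ has length $\ell\ge\mathcal L(\nu)/2$. For a real constant $\sigma$, the function
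$$F(\xi)=\log\psi_0(e^{\xi+1/\nu})+\sigma$$
is univalent in $\operatorname{Re}\xi>-1/\nu$ and commutes with translation by $2\pi i$.

By (3), $|F'(\xi)|\lesssim(\operatorname{Re}\xi+1/\nu)^{-1}$ for $\operatorname{Re}\xi\le1$. By Schwarz's lemma at infinity, $F'(\xi)=1+O(e^{-\operatorname{Re}\xi})$ for $\operatorname{Re}\xi\ge1$. We can therefore choose $\sigma$ and the branch of the logarithm so that
$$\operatorname{Re}F(\xi)\ge\operatorname{Re}\xi+1,\qquad|F(\xi)-\xi|\lesssim\log\nu\qquad\text{for }\operatorname{Re}\xi\ge-\tfrac1{2\nu}.$$
Extend $F$ from this half-plane to a quasiconformal homeomorphism of the plane which commutes with translation by $2\pi i$ and is the identity on $\operatorname{Re}\xi\le-1$. This only requires a diffeomorphism between two smoothly bounded annuli of $\mathbb C/2\pi i\mathbb Z$.

Put
$$N=\lceil\nu\log\nu\rceil,\qquad F_j(\xi)=N^{-j}F(N^j\xi),\qquad\Psi_J=F_0\circ\dots\circ F_J.$$
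The map $F_j$ preserves $P_j=\{\operatorname{Re}\xi>-N^{-j}\}$, is the identity off $P_j$, and is conformal on $P_{j+1}$. Thus at almost every point at most one factor of $\Psi_J$ is not conformal, and the maps $\Psi_J$ are uniformly quasiconformal. A subsequence converges to a quasiconformal map $\Psi$ which is conformal in $\operatorname{Re}\xi>0$. The formula $\psi(e^\xi)=e^{\Psi(\xi)}$ defines the exterior map of a quasidisk.

Let $\xi=N^{-k}+iy$ with $0\le y<2\pi$, and write $y/2\pi=\sum_{j\ge0}y_jN^{-j-1}$ in base $N$. For $J>k$,
$$\Psi_J'(\xi)=\prod_{j\le J}F'(N^j\xi_j),\qquad\xi_j=F_{j+1}\circ\dots\circ F_J(\xi).$$
Here $\operatorname{Re}\xi_j\ge N^{-k}$ and $N^j|\xi_j-\xi|\lesssim1/\nu$. The factors with $j\ge k$ have a product bounded away from zero, because $\operatorname{Re}N^j\xi_j\ge N^{j-k}$.

For $j<k$, the point $N^j\xi_j$ lies in the right half-plane, within $O(1/\nu)$ of $2\pi iy_j/N$ modulo $2\pi i$. By Koebe's theorem, the corresponding factor is comparable in modulus to $|F'(2\pi iy_j/N)|$. The average of this quantity over $y_j$ is comparable to $\int_0^{2\pi}|F'(iy)|\,dy\gtrsim\ell$.

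The digits $y_j$ are independent. Integrating in $y$ and passing to the limit gives $|\Gamma_{N^k}|\ge c'(c\ell)^k$, with $c$ absolute and $c'$ independent of $k$. The exponent of this quasidisk is thus at least $\log(c\ell)/\log N$, which exceeds $\beta-\varepsilon$ for suitable $\nu$. ■

*Proof of Theorem 4.6.* Since $|\Gamma_n|\lesssim\kappa_n\lesssim\Lambda_n$, the lemma shows that both suprema are at least $\beta$.

For the opposite inequality, let $z\in K$ and $m=\lceil\log n\rceil$. The root transform $(\psi(w^m)-z)^{1/m}$ is the exterior map of a continuum of capacity one. Its level curve of index $nm$ has length
$$\int_{\Gamma_n}|\zeta-z|^{1/m-1}\,|d\zeta|\le\mathcal L(nm).$$
As $|\zeta-z|\gtrsim n^{-2}$, we have $|\zeta-z|^{1/m}\gtrsim1$. Given $z'\in\Gamma_n$, choose $z$ to be a nearest point of $K$, so that $\rho(z',\zeta)\ge|\zeta-z|$. Schur's test and Theorem 4.1 now give
$$\Lambda_n\lesssim\|T_n\|\lesssim\mathcal L(n\lceil\log n\rceil)\le n^{\beta+o(1)}.\qquad■$$

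**Concluding remarks.** By Lemma 4.7, $\beta$ is the value at $1$ of the universal integral means spectrum of exterior conformal maps. D. Beliaev [4] proved that this value exceeds $0.23$. H. Hedenmalm and S. Shimorin [14] proved that it is at most $0.46$. Hence every quasidisk has $n$ interpolation points with Lebesgue constant at most $n^{0.46+o(1)}$. On some quasidisks, for infinitely many $n$, every choice of points gives at least $n^{0.23}$. The Carleson–Jones conjecture is equivalent to the statement that the extremal exponent of optimal interpolation on quasidisks is $1/4$.

Our upper bounds for $\Lambda_n$ and $\kappa_n$ are proved only for quasidisks, and the points come from Brouwer's theorem rather than from an algorithm. We do not know whether $\Lambda_n\le n^{o(1)}\|T_n\|$ holds on every continuum. ▲
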